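# Sampling Lines and Polygons in Arbitrary Position at a Bandwidth Linear in Their Local Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider two-dimensional (2-D) signals that have uniformly bounded mass on unit squares and agree, on each unit square, with a weighted sum of at most $M$ Diracs, line segments, and triangles. We prove that a lowpass version of bandwidth $CM$ determines such a signal within its class, where $C$ is an absolute constant. The slopes are unknown, and nothing is assumed about the separation or alignment of the vertices. In particular, a periodically repeated polygon with $M$ vertices that fits in one period is determined at a bandwidth of order $M$, whereas the earlier bound was of order $M^2$. For a Gaussian kernel of width $\sigma$, a sampling density of order $M^2+M/\sigma^2$ suffices. If the signal is confined to a known square, and the Gaussian and the grid are fixed, a block of $\mathcal O(M)\times\mathcal O(M)$ samples suffices. The orders of the bandwidth and of the block are optimal. The main tool is an annihilating filter that writes the signal locally as a signed sum of contracted copies of itself. The results concern uniqueness and stability, and no efficient reconstruction algorithm is given.**

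***Index Terms*—Annihilating filters, finite rate of innovation, Gaussian kernel, polygons, spectral gap.**

## I. Introduction

Many signals that are not bandlimited can nevertheless be recovered from uniform samples, because they have finitely many degrees of freedom per unit of length. Streams of Diracs and piecewise polynomials are the standard examples [16]. In two dimensions, a signal $g$ is filtered with an even kernel $\varphi$, and one retains the values

$$g_s[p]=(\varphi*g)(Tp),\qquad p\in\mathbb Z^2. \tag{1}$$

Maravić and Vetterli [8] studied this setup for Diracs, lines, and polygons. For $M$ Diracs in arbitrary position, they used a sinc kernel of bandwidth proportional to $M$, or a block of $(2M+1)^2$ Gaussian samples. For polygons, they considered only the sinc kernel and required that no two vertices share a coordinate. We ask whether their two results for arbitrary Diracs remain true, up to constants, for lines and polygons. That is, does an arbitrary polygon need more resolution than its set of vertices?

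The difficulty is that the Fourier coefficients of a polygon have denominators that depend on the slopes. Clearing them multiplies the length of the annihilating filter by the number of slopes. Kolountzakis and Spyridakis [7], building on [2], showed in this way that a polygon with $M$ vertices and $k$ slopes is determined by $\mathcal O(k^2M\log M)$ fixed coefficients, whose indices reach order $kM$. For a general polygon, this requires a bandwidth of order $M^2$, which is the best published bound known to us.

Other methods use frequencies chosen adaptively [18], or exact moments [4], [5], [10], which are supplied by kernels that reproduce polynomials [14]. Lowpass data also suffice when the edges form the zero set of a trigonometric polynomial [11], but such a set cannot contain a segment of irrational slope.

We will show that the answer is positive, with a known bound on the support in the Gaussian case. A bandwidth of order $M$ suffices for periodic signals, without any margin between neighboring periods. In fact, periodicity is not needed. It is enough that each unit square contain at most $M$ points, segments, and triangles, with uniformly bounded mass. This can be viewed as a planar counterpart of the principle that a signal with a large spectral gap must change sign often [3].

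The paper is organized as follows. Section II defines the signals. Section III constructs an annihilating filter that acts on scale, and Section IV uses it to limit how fast a signal can fade under blurring. Sections V and VI give the sampling theorems for lowpass and Gaussian kernels. Section VII treats noise and lower bounds, and Section VIII extends the lowpass results to polynomial weights and higher dimensions. Each proposition is stated after the derivation that proves it.

## II. Polygonal Signals of Finite Local Complexity

An *atom* is a Dirac, the arc length measure on a line segment, or the indicator function of a triangle. Unit squares are closed and parallel to the axes. A complex measure $g$ on $\mathbb R^2$ is *translation bounded* if $|g|(Q)$ is bounded over all unit squares $Q$.

We denote by $\mathcal S_M$ the class of translation bounded measures whose restriction to each unit square equals the restriction of a linear combination of at most $M$ atoms. The combination may depend on the square, and the atoms may overlap. For example, $\mathcal S_M$ contains every polygonal line with $M$ segments and, by triangulation, every bilevel simple polygon with $M$ vertices. It also contains infinite, nonperiodic patterns of such objects. The difference of two signals in $\mathcal S_M$ belongs to $\mathcal S_{2M}$.

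We write $\hat f(\xi)=\int e^{-i\xi\cdot x}\,df(x)$. For complex $t$ with $\operatorname{Re}t>0$, let

$$\gamma_t(x)=\frac1{4\pi t}e^{-|x|^2/4t}.$$

Then

$$\hat\gamma_t(\xi)=e^{-t|\xi|^2},\qquad \gamma_t*\gamma_{t'}=\gamma_{t+t'},\qquad \|\gamma_t\|_1=\frac{|t|}{\operatorname{Re}t}. \tag{2}$$

For a translation bounded measure $f$ and real $t>0$, define

$$\mu_f(t)=\|\gamma_t*f\|_\infty .$$

This function is nonincreasing, and it is $\mathcal O(1/t)$ as $t\to0$. Since $\hat\gamma_t$ has no zeros, $\mu_f(t)=0$ implies $f=0$. Unless stated otherwise, $C$ denotes an absolute constant whose value may change between occurrences.

## III. An Annihilating Filter That Acts on Scale

### A. Fourier Transform Along a Ray

Let $f\in\mathcal S_M$, and let $f_0$ be its restriction to $Q=[-\frac12,\frac12]^2$. A triangle meets $Q$ in a convex polygon with at most seven vertices. Hence, $f_0$ is a combination of Diracs, segments, and convex polygons with at most $7M$ vertices in total, all lying in $Q$.

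Fix $\xi\ne0$ that is not orthogonal to any of these segments or edges. The transform of a segment $[a,b]$ is

$$|b-a|\,\frac{e^{-i\xi\cdot a}-e^{-i\xi\cdot b}}{i\,\xi\cdot(b-a)} .$$

By the divergence theorem, the transform of a polygon is the sum of the transforms of its edges, multiplied by $i\,\xi\cdot n_e/|\xi|^2$, where $n_e$ is the outer normal. Therefore,

$$u(s):=s^2\hat f_0(s\xi)=\sum_v p_v(s)\,e^{-is\xi\cdot v},\qquad s>0, \tag{3}$$

where $v$ runs over the vertices and each $p_v$ is a polynomial of degree at most two. This vertex formula is classical [1] and also underlies [5] and [18]. The slopes enter only through the $p_v$, which will play no further role.

### B. Annihilating Filter

Let $\ell=21M$. List each vertex three times, and pad the list with the origin to obtain $v_1,\dots,v_\ell\in Q$. Put $z_j=e^{-i\xi\cdot v_j/(8\ell)}$. By (3), the sequence $u_k=u(k/(8\ell))$ satisfies $H(S)u=0$, where $S$ is the forward shift and

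$$H(z)=\prod_{j=1}^{\ell}(z-z_j).$$

We use this filter to extrapolate, as in Turán's power sum method [15]. By Newton's interpolation formula, the remainder of $z^{2\ell}$ modulo $H$ is

$$R(z)=\sum_{j=0}^{\ell-1}d_j\,(z-z_1)\cdots(z-z_j).$$

Here, the divided difference $d_j$ is the sum of all $\binom{2\ell}{j}$ monomials of degree $2\ell-j$ in $z_1,\dots,z_{j+1}$. After expansion, $R$ is a sum of at most $\sum_j\binom{2\ell}{j}2^j\le9^\ell$ terms of the form

$$\pm z^k z_{j_1}\cdots z_{j_{2\ell-k}},\qquad 0\le k<\ell .$$

Now $\hat f_0(\xi)=u_{8\ell}=(R(S)u)_{6\ell}$, and the term just displayed contributes

$$\pm s^2e^{-i\xi\cdot b}\hat f_0(s\xi),\qquad s=\frac{6\ell+k}{8\ell},\quad b=\frac{v_{j_1}+\dots+v_{j_{2\ell-k}}}{8\ell}. \tag{4}$$

Thus $\frac34\le s\le\frac78$ and $b\in(1-s)Q$. The signs and the pairs $(s,b)$ do not depend on $\xi$, so the resulting identity extends to all $\xi$ by continuity.

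For $Ax=sx+b$, define the *contraction* $D$ of ratio $s$ by

$$\int F\,d(Df)=s^2\int F(Ax)\,df(x).$$

If $f$ is a function, then $Df=f\circ A^{-1}$. The expression in (4) is the transform of $\pm Df_0$. We have therefore obtained

$$f_0=\sum_{j=1}^{J}\pm D_jf_0,\qquad J\le9^{21M},\qquad A_j(Q)\subset Q. \tag{5}$$

Relations of this type between a polytope and its dilates are familiar from the polytope algebra [9], [13]. The features needed here are the bound on $J$, the range of the ratios, and the following locality property.

### C. Localization

If $\|x\|_\infty<\frac14$, then

$$\|x-b\|_\infty<\tfrac14+\tfrac18\le \tfrac s2,$$

so $A^{-1}x\in Q$. On this smaller square, we may thus replace $f_0$ by $f$ on both sides of (5). The artificial edges created by cutting $f$ along the boundary of $Q$ have disappeared. After a translation, we obtain the following.

*Proposition 1:* Let $f\in\mathcal S_M$ and $x_0\in\mathbb R^2$. There are $J\le9^{21M}$ signs and contractions $D_j$, with ratios in $[\frac34,\frac78]$, such that

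$$f=\sum_{j=1}^J\pm D_jf\qquad\text{on }\{x:\|x-x_0\|_\infty<\tfrac14\}.$$

## IV. Behavior Under Gaussian Blurring

### A. Influence of the Distant Part of a Signal

Proposition 1 holds only near $x_0$, so we must control the contribution from farther away. A bound in terms of total mass would not be enough, since nearby atoms can cancel almost completely. We need a bound in terms of the blurred signal itself.

Let $\nu$ be translation bounded and zero on the disc $|x|<\frac14$. Fix $t>0$ and an integer $N\ge1$, and suppose that $\mu_\nu(\rho)\le B\rho^{-N}$ for $0<\rho\le t$. Put $a=1/(2t)$, and for $\operatorname{Re}\zeta\ge a$ define

$$U(\zeta)=(\gamma_{1/\zeta}*\nu)(0)=\frac{\zeta}{4\pi}\int e^{-\zeta|x|^2/4}\,d\nu(x),$$

$$V(\zeta)=U(\zeta)\,e^{\zeta/64}\,(a/\zeta)^{2N+1}.$$

Since $|x|^2/4\ge1/64$ on the support of $\nu$, the function $V$ is analytic and bounded in this half-plane.

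On the boundary $\operatorname{Re}\zeta=a$, put $w=1/\zeta$ and

$$\rho=\tfrac12\operatorname{Re}w=\frac{a}{2|\zeta|^2}\le t .$$

By (2), $\gamma_w=\gamma_{w-\rho}*\gamma_\rho$ and $\|\gamma_{w-\rho}\|_1\le|w|/\rho=2|\zeta|/a$. Hence,

$$|U(\zeta)|\le\frac{2|\zeta|}{a}\,B\left(\frac{2|\zeta|^2}{a}\right)^{N}=2Bt^{-N}\left(\frac{|\zeta|}a\right)^{2N+1}.$$

It follows that $|V|\le2Bt^{-N}e^{a/64}$ on the boundary. The maximum principle for bounded analytic functions gives the same bound throughout the half-plane. Evaluating at $\zeta=2a=1/t$ yields the next statement.

*Proposition 2:* Let $\nu$ be translation bounded and zero on the disc $|x-x_0|<\frac14$. If $N\ge1$ is an integer and $\mu_\nu(\rho)\le B\rho^{-N}$ for $0<\rho\le t$, then

$$|(\gamma_t*\nu)(x_0)|\le4^{N+1}e^{-1/(128t)}\,Bt^{-N}.$$

### B. A Doubling Inequality

Let $f\in\mathcal S_M$, and put

$$N=180M,\qquad t_0=\frac1{256N}. \tag{6}$$

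Fix $0<\tau\le t_0$, and consider the finite number

$$B=\sup_{0<t\le2\tau}t^N\mu_f(t).$$

Given $x_0$, let $\tilde f=\sum_j\pm D_jf$ be the measure from Proposition 1, now regarded on the whole plane. For a contraction of ratio $s$, a change of variables gives $\mu_{Df}(t)=\mu_f(t/s^2)$. If $t\le\tau$, then $t/s^2\le2\tau$, and therefore

$$\mu_{\tilde f}(t)\le9^{21M}\left(\tfrac78\right)^{2N}Bt^{-N}\le\tfrac14Bt^{-N}. \tag{7}$$

The last step uses $9^{21}(7/8)^{360}<1/4$.

The measure $\nu=f-\tilde f$ vanishes on the disc of radius $\frac14$ about $x_0$. It also satisfies $\mu_\nu(t)\le\frac54Bt^{-N}$ for $t\le\tau$. For these $t$, Proposition 2 and (6) give

$$|(\gamma_t*\nu)(x_0)|\le5\,(4/e^2)^NBt^{-N}\le\tfrac14Bt^{-N}. \tag{8}$$

Adding (7) and (8) and taking the supremum over $x_0$, we find that $t^N\mu_f(t)\le B/2$ for $t\le\tau$. The supremum defining $B$ can thus be restricted to $\tau\le t\le2\tau$. Since $\mu_f$ is nonincreasing, $B\le(2\tau)^N\mu_f(\tau)$. This is our basic estimate.

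*Proposition 3:* Let $f\in\mathcal S_M$, and let $N$ and $t_0$ be given by (6). For $0<\tau\le t_0$ and $0<t\le2\tau$,

$$\mu_f(t)\le\left(\frac{2\tau}{t}\right)^{N}\mu_f(\tau). \tag{9}$$

Doubling inequalities are a standard tool in unique continuation for the heat equation [12], where the exponent generally depends on the solution. In (9), it depends only on the number of atoms.

## V. Sampling With Lowpass Kernels

### A. Signals of Infinite Extent

The sinc kernel is not integrable, so for nonperiodic signals we use a smooth cutoff. Fix a real Schwartz function $\psi$, even in each variable, such that $\hat\psi=1$ on $[-\frac12,\frac12]^2$ and $\hat\psi=0$ outside $[-\frac34,\frac34]^2$. Put $\psi_\Omega(x)=\Omega^2\psi(\Omega x)$.

If $v$ is bounded, has spectrum in $[-\frac34\Omega,\frac34\Omega]^2$, and $T\le\pi/\Omega$, then

$$\|v\|_\infty\le C\sup_p|v(Tp)|. \tag{10}$$

Indeed, the oversampled Shannon formula gives $v(x)=\sum_pv(Tp)\chi(x/T-p)$ with a fixed Schwartz function $\chi$.

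We also have

$$\|\gamma_t-\psi_\Omega*\gamma_t\|_1\le Ce^{-t\Omega^2/8}.$$

To see this, scale to $\Omega=1$. For $t\le1$, the bound is immediate. For $t\ge1$, apply the Cauchy–Schwarz estimate

$$\|k\|_1\le C\|(1-\Delta)\hat k\|_2 \tag{11}$$

to $\hat k=(1-\hat\psi)e^{-t|\xi|^2}$, which vanishes for $|\xi|<\frac12$.

Writing $\gamma_t=\gamma_{t/2}*\gamma_{t/2}$, we obtain

$$\|\gamma_t*f-\psi_\Omega*\gamma_t*f\|_\infty\le Ce^{-t\Omega^2/16}\mu_f(t/2). \tag{12}$$

Now let $f\in\mathcal S_M$. Taking $t=t_0$ in (12) and using (9) gives

$$\mu_f(t_0)\le\|\psi_\Omega*f\|_\infty+C\,4^Ne^{-\Omega^2/(4096N)}\mu_f(t_0).$$

The last coefficient is at most $\frac12$ once $\Omega\ge C_1M$, where $C_1$ is a sufficiently large absolute constant. Thus,

$$\mu_f(t_0)\le2\|\psi_\Omega*f\|_\infty\qquad(f\in\mathcal S_M,\ \Omega\ge C_1M). \tag{13}$$

Applying (10) and (13) to the difference of two signals, and setting $C_0=2C_1$, proves the main sampling theorem.

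*Proposition 4:* There is an absolute constant $C_0$ with the following property. If $\Omega\ge C_0M$ and $T\le\pi/\Omega$, then two signals in $\mathcal S_M$ with the same samples $(\psi_\Omega*g)(Tp)$, $p\in\mathbb Z^2$, are equal. In particular, the Fourier transform of a nonzero signal in $\mathcal S_M$ cannot vanish on $(-C_0M,C_0M)^2$.

### B. Periodic Lines and Polygons

Normalize the period to one. Let $g$ be the sum of all integer translates of a combination of at most $M$ atoms, each of which fits in some unit square. At most nine translates of each atom meet a given unit square, so $g\in\mathcal S_{9M}$.

The Fourier series coefficients $G[m,n]$ with $|m|,|n|\le K$ determine $\psi_{2\pi K}*g$. These coefficients are, in turn, given by the discrete Fourier transform of $(2K+1)^2$ uniform samples taken with the sinc kernel that passes them. Proposition 4 now gives the following.

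*Proposition 5:* There is an absolute constant $C$ such that, for $K\ge CM$, the coefficients $G[m,n]$, $|m|,|n|\le K$, determine $g$ among the periodic signals just described. Equivalently, $(2K+1)^2$ uniform sinc samples determine $g$.

This includes all polygonal lines and all bilevel simple polygons with $M$ vertices that fit in one period. They need not be convex, and any number of vertices may share a coordinate.

## VI. Sampling With the Gaussian Kernel

Let $\varphi(x)=e^{-|x|^2/(2\sigma^2)}$, which is a multiple of $\gamma_\tau$ for $\tau=\sigma^2/2$. The samples are now aliased, but we can bound the aliasing by a fraction of the blurred signal.

### A. Signals of Infinite Extent

We first show that for $f\in\mathcal S_M$ and every $\tau>0$,

$$\mu_f(\tau/2)\le e^{C(M+M^2\tau)}\mu_f(\tau). \tag{14}$$

For $\tau\le t_0$, this follows from (9). For $\tau>t_0$, put $\Omega_1=C_1M$ and write $\psi_{\Omega_1}=k*\gamma_\tau$, where

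$$\hat k(\xi)=\hat\psi(\xi/\Omega_1)e^{\tau|\xi|^2}.$$

Scaling and (11) give $\|k\|_1\le Ce^{2\tau\Omega_1^2}$. By (9) and (13),

$$\mu_f(\tau/2)\le\mu_f(t_0/2)\le2\cdot4^N\|\psi_{\Omega_1}*f\|_\infty\le C\,4^Ne^{2\tau\Omega_1^2}\mu_f(\tau),$$

which proves (14).

Suppose that $u=\gamma_\tau*f$ vanishes on $T\mathbb Z^2$, and let $v=\psi_{\pi/T}*u$. The samples of $v$ are bounded by $\|u-v\|_\infty$. Hence, (10), (12), and (14) give

$$\mu_f(\tau)\le C\|u-v\|_\infty\le C\exp\left(C(M+M^2\tau)-\frac{\pi^2\tau}{16T^2}\right)\mu_f(\tau).$$

If $T^{-2}$ is a sufficiently large multiple of $M^2+M/\tau$, the coefficient is less than one, and $f=0$. We apply this to a difference of two signals.

*Proposition 6:* There is an absolute constant $C$ such that, if

$$T^{-2}\ge C\left(M^2+\frac M{\sigma^2}\right),$$

then two signals in $\mathcal S_M$ with the same Gaussian samples (1) are equal.

### B. Finite Length Signals

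For signals supported in $Q=[-\frac12,\frac12]^2$, any sampling period can be used. Fix $\sigma$, $T$, and $x_0$. In this subsection, constants may depend on these three quantities. Let $f\in\mathcal S_M$ be supported in $Q$, and suppose that

$$(\varphi*f)(x_0+Tp)=0,\qquad p\in\{0,\dots,K-1\}^2.$$

As in [8] and [16], expand the square in the exponent. With $w(x)=\varphi(x-x_0)$ and $E(z)=e^{Tz/\sigma^2}$, this gives

$$\int w(x)\,P\big(E(x_1),E(x_2)\big)\,df(x)=0 \tag{15}$$

for every polynomial $P$ of degree less than $K$ in each variable.

Let $R_\epsilon$ be the open $\epsilon$-neighborhood of $[-\frac12,\frac12]$ in $\mathbb C$, and define

$$\|f\|_{(\epsilon)}=\sup\left\{\Big|\int F\,df\Big|:\ F\text{ holomorphic on }R_\epsilon^2,\ |F|\le1\right\}.$$

This quantity is finite. Put $\epsilon'=8\epsilon/7$. Each map $A_j$ in (5) sends $Q$ into $Q$ and has ratio at most $\frac78$, so it sends $R_{\epsilon'}^2$ into $R_\epsilon^2$. Since $f=f_0$, identity (5) gives

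$$\|f\|_{(\epsilon)}\le9^{21M}\|f\|_{(\epsilon')}. \tag{16}$$

We next use the Bernstein–Walsh theorem [17] in the following form. Suppose that a closed Jordan domain $X$ lies in an open set $O\subset\mathbb C$. There are constants $C$ and $\theta<1$ such that polynomial interpolation at suitable $K$ points of $X$ has error at most $C\theta^K\sup_O|F|$ on $X$, for all $K$ and all bounded holomorphic $F$ on $O$.

Choose $\epsilon'<\pi\sigma^2/T$, so that $E$ is injective on $R_{\epsilon'}$, and take $X=E(\overline{R_\epsilon})$ and $O=E(R_{\epsilon'})$. Let $\Pi_1$ and $\Pi_2$ be the resulting interpolation operators in the two variables. The identity

$$I-\Pi_1\Pi_2=(I-\Pi_1)+\Pi_1(I-\Pi_2)$$

shows that a holomorphic function bounded by one on $R_{\epsilon'}^2$ can be approximated within $C\theta^K$ on $R_\epsilon^2$ by a function $P(E(x_1),E(x_2))$ as in (15).

The function $w$ is entire and has no zeros. Approximating $F/w$ in this way and using (15), we obtain

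$$\|f\|_{(\epsilon')}\le C\theta^K\|f\|_{(\epsilon)}.$$

Together with (16), this forces $\|f\|_{(\epsilon)}=0$ as soon as $C\theta^K9^{21M}<1$. All moments of $f$ then vanish, so $f=0$. Passing again to differences, we have the following.

*Proposition 7:* For every $\sigma,T>0$ and $x_0\in\mathbb R^2$, there is a constant $C=C(\sigma,T,x_0)$ such that, for $K\ge CM$, the samples

$$(\varphi*g)(x_0+Tp),\qquad p\in\{0,\dots,K-1\}^2,$$

determine $g$ among the signals in $\mathcal S_M$ supported in $Q$.

## VII. Noise and Limitations

### A. Noisy Case

Let $g,g'\in\mathcal S_M$ be functions with values in $[0,1]$. Suppose that their samples in Proposition 4 differ by at most $\eta$, where $0<\eta\le1$. Put $f=g-g'$, and define $N$ and $t_0$ by (6) with $2M$ in place of $M$.

Inside any unit square $Q$, the function $f$ is locally constant off at most $6M$ segments, and its jumps are at most two. Its total variation per unit square is thus at most $CM$. Consequently, $\|f-f(\cdot-y)\|_{L^1(Q)}\le CM|y|$, and averaging against $\gamma_t$ gives

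$$\|f-\gamma_t*f\|_{L^1(Q)}\le CM\sqrt t .$$

Take $t=2t_0\kappa^2$ with $0<\kappa\le1$. By (9), (10), and (13),

$$\|f\|_{L^1(Q)}\le C\sqrt M\,\kappa+C\kappa^{-2N}\eta .$$

The choice $\kappa=\eta^{1/(2N+1)}$ gives a stability estimate that requires no separation.

*Proposition 8:* Let $\Omega$ and $T$ be as in Proposition 4. If two functions $g,g'\in\mathcal S_M$ with values in $[0,1]$ have samples that differ by at most $\eta\le1$, then on every unit square $Q$,

$$\int_Q|g-g'|\le C\sqrt M\,\eta^{1/(720M+1)}.$$

### B. Lower Bounds

The Hobby–Rice theorem [6] states that, given $L$ real integrable functions on an interval, there is a function $h$ with values $\pm1$ and at most $L$ sign changes that is orthogonal to all of them. For such an $h$ on $[0,\frac12]$, consider

$$P_\pm=\left\{0\le x_1\le\tfrac12,\quad 0\le x_2\le\tfrac38\pm\tfrac18h(x_1)\right\}.$$

These are distinct simple polygons with at most $2L+4$ vertices, and each is a union of at most $2L+2$ triangles. Their indicators differ by $h(x_1)\mathbf 1_{[1/4,1/2]}(x_2)$. We make three choices of the $L$ functions.

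- For the $L=2K+1$ real trigonometric monomials of degree at most $K$, the two polygons have the same $G[m,n]$ whenever $|m|\le K$.
- For the $L=K$ one-dimensional Gaussians associated with the columns of a block, they have the same samples in that block.
- For $1,x_1,\dots,x_1^{L-1}$, compress both polygons horizontally by a factor $\delta$. Their $L^1$ distance is then $\delta/8$, whereas Taylor's formula shows that their lowpass samples differ by $\mathcal O(\delta^{L+1})$. We take $L=\lfloor M/2\rfloor-1$.

Finally, consider the stripes $x_1\in[T/8,3T/8]+T\mathbb Z$ and their mirror image in the line $x_1=0$. These two patterns have the same samples on $T\mathbb Z^2$, both for $\psi_\Omega$ and for the Gaussian. They belong to $\mathcal S_M$ when $M\ge2/T+4$. We summarize these examples as follows.

*Proposition 9:* Let $M\ge6$. Uniqueness among bilevel simple polygons with at most $M$ vertices requires $K>(M-6)/4$ in Proposition 5 and $K>(M-4)/2$ in Proposition 7. Uniqueness in Propositions 4 and 6 requires $1/T>(M-4)/2$. The exponent in Proposition 8 cannot exceed $1/\lfloor M/2\rfloor$, even if the constant may depend on $M$, $\Omega$, and $T$.

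Thus, the bandwidth, the block size, and the stability exponent all have the optimal order in $M$. The density in Proposition 6 has the optimal order whenever $\sigma\ge M^{-1/2}$.

## VIII. Generalization to Polynomial Weights and Higher Dimensions

In $\mathbb R^d$, let an atom be the uniform measure on a simplex of any dimension, multiplied by a polynomial of degree at most $r$. Define $\mathcal S_M$ using unit cubes. A simplex meets a cube in a polytope with at most $c_d$ vertices, where the integer $c_d$ depends only on $d$.

Repeated integration by parts over the faces gives (3) for $s^{d+r}\hat f_0(s\xi)$, with $\deg p_v\le d+r$. List each vertex $d+r+1$ times, so that $\ell=c_dM(d+r+1)$, and use the factor $s^d$ in the definition of $D$. Proposition 1 then holds with $J\le9^\ell$ and with additional coefficients $s_j^r\le1$.

The Gaussian now satisfies $\|\gamma_w\|_1=(|w|/\operatorname{Re}w)^{d/2}$. In Section IV-A, the exponent $2N+1$ becomes $2N+d/2$, and the factor $4^{N+1}$ becomes $2^d4^N$. With $N=15\ell$ and $t_0=1/(256N)$, the final bounds in (7) and (8) still hold, and hence so does (9). Section V applies with $(1-\Delta)^d$ in (11) and with $3^d$ in place of nine.

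*Proposition 10:* For simplices in $\mathbb R^d$ with polynomial weights of degree at most $r$, Propositions 4 and 5 hold under the conditions $\Omega\ge C_dM(r+1)$ and $K\ge C_dM(r+1)$, respectively, where $C_d$ depends only on $d$.

## IX. Conclusion

We have shown that lines and polygons of bounded local complexity can be sampled at the same order of bandwidth as Diracs, regardless of their slopes and of the alignment of their vertices. The annihilating filter was applied across scales, where its length depends only on the number of vertices. The resulting identity is local, which makes it usable for periodic signals and signals of infinite extent, and it also controls the aliasing of the Gaussian kernel.

Several questions remain. Our constants are large, and the best constant in Proposition 5 is unknown. We do not know whether the term $M/\sigma^2$ in Proposition 6 is needed for uniqueness, or whether Proposition 7 holds without a prior bound on the support. Finally, any signal in the class that fits the samples is the correct one, but finding it efficiently is a separate problem.
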